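# Optimal Poisson Polygons in a Planar Convex Body: Exact Solution and Monotonicity in the Total Mass

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $K$ be an arbitrary convex body in the plane. For every $a>0$ we find the Poisson process on $K$, with $a$ points on average, whose convex hull has the largest expected area. Its intensity measure is unique. As a function of the normal angle it has density $H^{-2}$, where $H$ is a periodic solution of $H''+H+H^{-3}=cS$, the measure $S$ is the length measure of $K$, and $c$ is a constant. We prove that the optimal measure increases with $a$, so that a single stream of points, none of which is ever moved, is optimal at all times. The optimal value defines an affine invariant that passes monotonically from the volume product of $K$ (as $a\to0$) to its affine isoperimetric ratio (as $a\to\infty$), up to explicit factors. In particular, the largest expected area of a triangle with three independent, identically distributed vertices in $K$ is $3/(2|K^*|)$, where $K^*$ is the polar body about the Santaló point.

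**Key-words:** Poisson process, optimisation on measures, random polygon, Ermakov–Pinney equation, volume product, affine perimeter

**AMS Subject Classification** Primary: 60D05, 60G55. Secondary: 52A10, 52A27, 52A40, 49K45.

## 1 Introduction

A convex body can be approximated by the convex hull of random points, and the quality of the approximation depends on how the points are distributed. Let $K\subset\mathbb R^2$ be a compact convex set with non-empty interior, let $\Pi$ be a Poisson process on $K$ with intensity measure $\mu$, and let $F(\Pi)$ be the area of its convex hull. We consider the problem
$$\mathbf E_\mu F(\Pi)\to\sup,\qquad \mu(K)=a, \tag{1.1}$$
and denote its value by $M(a)$.

Molchanov and Zuyev [8] developed a variational calculus for such fixed total mass problems. In their Section 5.4 they give the limiting solution of (1.1) as $a\to\infty$ for points on a smooth boundary, namely the affine arc length. Their high intensity method assumes in advance that the normalised optimal measures have convergent densities. The same limit arises when a fixed sampling density is optimised asymptotically (cf. [14, 16] and the survey [10]) and in deterministic approximation (cf. [7, 5]). For samples of finite size, optimal laws have been studied for simplices inscribed in a sphere [2] and for quantisation of spherically symmetric distributions [11]. The closest exact result we know for general shapes is an inequality of Burago and Ivanov [3] (see also [1]), which treats two random points in a centrally symmetric planar body.

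We ask whether the solutions of (1.1) for different $a$ fit together: *can the optimal process for a larger mass be obtained by adding points to the optimal process for a smaller one?* Best deterministic polygons lack this property, as the regular polygons in a disc show. It does hold in classical search theory, where one speaks of uniformly optimal plans [17], and it can be read off from two explicit solutions in [8, Section 5.3 and Example 5.7]. We prove that the answer is yes for every planar convex body and all masses.

For this, Section 2 solves (1.1) at finite $a$. The optimality condition is non-local, but the exponential spacings of a Poisson process reduce it to a second order differential equation of Ermakov–Pinney type. Minkowski's inequality shows that the equation has only one solution of each mass.

Section 3 proves monotonicity in $a$. The linearised equation has no maximum principle when $a$ is small, and we use the affine isoperimetric inequality instead.

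In Section 4 we write
$$M(a)=(1-e^{-a})\,|K|\,\frac{a^2}{a^2+\Lambda(a)} \tag{1.2}$$
and show that $\Lambda$ decreases from $4|K||K^*|$ to $\Omega^3/(2|K|)$, strictly unless $K$ is an ellipse. We also obtain the high intensity solution whenever the affine perimeter $\Omega$ is positive, with no assumption on the optimal measures. Section 5 contains examples and the application to random triangles.

The following notation is used throughout.

- $|K|$ is the area of $K$, and $[x,y]=x_1y_2-x_2y_1$.
- $\mathbb T=\mathbb R/2\pi\mathbb Z$, $n(\theta)=(\cos\theta,\sin\theta)$ and $\tau(\theta)=n'(\theta)$, so that $[x,\tau]=x\cdot n$.
- $h_C(\theta)=\max_{x\in C}x\cdot n(\theta)$ is the support function of $C$, and $h=h_K$.
- $x_K(\theta)$ is the point of $K$ maximising $x\cdot n(\theta)$. It is unique for all but countably many $\theta$.
- $S=h''+h$ is the length measure of $K$ on $\mathbb T$, and $r$ is the density of its absolutely continuous part.
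- $\Omega=\int_{\mathbb T}r^{2/3}d\theta$ is the affine perimeter of $K$.
- $s_K$ is the Santaló point, the unique minimiser of $\frac12\int h_{K-x}^{-2}\,d\theta$ over interior points $x$. The minimum equals $|K^*|$.
- $\mathcal W$ is the Sobolev space $W^{1,2}(\mathbb T)$, and $\mathcal W_+$ is the set of its strictly positive elements.

Differential equations are understood in the sense of distributions. Standard facts about convex bodies can be found in [15].

## 2 The optimal intensity measure

In this section we solve (1.1) for a fixed mass.

### 2.1 Mixed areas

For $f,g\in\mathcal W$ put
$$A(f,g)=\frac12\int_{\mathbb T}(fg-f'g')\,d\theta,\qquad A(f)=A(f,f).$$
Then $A(h_C)=|C|$ for every convex body $C$, and $A(h,g)=\frac12\int g\,dS$.

If a quadratic form $Q$ is non-positive on a linear hyperplane and $Q(f)>0$, then
$$Q(f,g)^2\ge Q(f)Q(g)\quad\text{for all }g. \tag{2.1}$$
Otherwise $Q$ would be positive definite on the plane spanned by $f$ and $g$, which meets the hyperplane non-trivially. By Wirtinger's inequality, $A\le0$ on functions with zero integral. Hence (2.1) gives Minkowski's inequality in the form
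$$A(h_C,g)^2\ge|C|\,A(g),\qquad g\in\mathcal W. \tag{2.2}$$

### 2.2 Solution of the fixed total mass problem

**Theorem 2.1.** *Let $K$ be a planar convex body and let $a>0$.*

**(i)** *There is exactly one pair $(H,c)=(H_a,c_a)\in\mathcal W_+\times\mathbb R$ such that*
$$H''+H+H^{-3}=cS,\qquad\int_{\mathbb T}H^{-2}d\theta=a. \tag{2.3}$$
*Moreover, $c_a>0$.*

**(ii)** *Problem (1.1) has exactly one solution $\mu_a$. It is the image of $H_a^{-2}d\theta$ under $x_K$.*

**(iii)** *One has $M(a)=(1-e^{-a})\big(|K|-D(a)\big)$, where $D(a)=A(h,H_a)/c_a$. Furthermore,*
$$\frac1{D(a)}=\max_{g\in\mathcal W_+}\ \frac1{A(h,g)^2}\left(A(g)+\frac{a^2}{2\int g^{-2}d\theta}\right), \tag{2.4}$$
*and the maximisers are the positive multiples of $H_a$.*

The proof rests on two lemmas. The first gives uniqueness.

**Lemma 2.2.** *Let $(H,c)\in\mathcal W_+\times\mathbb R$ satisfy (2.3). Then $c>0$, and $ch-H$ is the support function of a convex body $C$ with radius of curvature $H^{-3}$. The maximum in (2.4) equals $c/A(h,H)$ and is attained exactly at the positive multiples of $H$.*

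*Proof.* Integrating the equation gives $c>0$. The function $f=ch-H$ satisfies $f''+f=H^{-3}>0$, which gives $C$. Consider the quadratic form
$$Q(g)=A(g)+\frac1{2a}\Big(\int gH^{-3}d\theta\Big)^2 .$$
Since $\int gH^{-3}d\theta=2A(h_C,g)$, inequality (2.2) shows that $Q\le0$ on the hyperplane where this integral vanishes. By (2.3), $Q(H,g)=cA(h,g)$ for all $g$. In particular $Q(H)>0$, and (2.1) yields
$$Q(g)\le\frac{c\,A(h,g)^2}{A(h,H)} .$$
For $g\in\mathcal W_+$, Hölder's inequality gives $a^3\le(\int gH^{-3})^2\int g^{-2}$. So the bracket in (2.4) is at most $Q(g)$, with equality only if $g$ is a multiple of $H$. For such $g$ both inequalities are equalities. □

**Lemma 2.3.** *Let $\mu$ solve (1.1). Then there is a solution $(H,c)$ of (2.3) such that $\mu$ is the image of $H^{-2}d\theta$ under $x_K$ and*
$$\mathbf E_\mu F=(1-e^{-a})\big(|K|-A(h,H)/c\big).$$
*The body $c^{-1}C$ lies in $K$ and has perimeter at most $a\operatorname{diam}K$.*

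*Proof.* Since $M(a)>0$, the measure $\mu$ is not concentrated on a line.

*Step 1: the measure lives on the boundary.* The expected first difference
$$\overline\Delta_\mu(x)=\mathbf E_\mu[F(\Pi+\delta_x)-F(\Pi)]$$
is convex in $x$, because the area of a convex hull is convex in each point. As $F$ is bounded, the necessary condition [8, (4.2)] applies: $\overline\Delta_\mu$ equals its maximum over $K$ at $\mu$-almost every point.

Suppose that $\mu$ charges the interior of $K$. Then $\overline\Delta_\mu$ is constant on $K$. The contribution of two-point configurations, a positive multiple of
$$\iint\big|[y-x,z-x]\big|\,\mu(dy)\mu(dz),$$
must then be affine in $x\in K$, since it and the remaining contribution are both convex. But the integrand is convex and not affine on $K$ whenever $y$ is interior and $z\ne y$. Such pairs have positive measure, a contradiction.

*Step 2: parametrisation by mass.* Let $z:\mathbb R\to\partial K$ be the anticlockwise parametrisation by arc length, with period $\ell$. Choose a non-decreasing right-continuous function $q$, with $q(t+a)=q(t)+\ell$, such that $\gamma=z\circ q$ maps Lebesgue measure on $[0,a)$ to $\mu$. Then $\Pi$ is the image of a unit rate Poisson process on $\mathbb R/a\mathbb Z$, and $F$ is the sum of $\frac12[\gamma(s),\gamma(t)]$ over its cyclically consecutive points $s,t$. The Mecke formula [4] and periodicity give
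$$\mathbf E_\mu F=(1-e^{-a})B(\gamma),\qquad B(\gamma)=\frac12\int_0^a\!\!\int_s^\infty[\gamma(s),\gamma(t)]\,e^{-(t-s)}\,dt\,ds. \tag{2.5}$$
Introduce the periodic Lipschitz functions
$$L(t)=\int_0^\infty e^{-s}\gamma(t-s)\,ds,\qquad R(t)=\int_0^\infty e^{-s}\gamma(t+s)\,ds,$$
and put $\eta=(R+L)/2$, $\xi=(R-L)/2$. We have $L'=\gamma-L$, $R'=R-\gamma$ and $\int_0^a[\gamma,R]=\int_0^a[L,\gamma]$. Therefore
$$\eta'=\xi,\qquad\xi'=\eta-\gamma,\qquad B(\gamma)=\frac12\int_0^a[\gamma,\xi]\,dt. \tag{2.6}$$

*Step 3: a conserved quantity.* Replace the unit rate by $1+\varepsilon\phi$, where $\phi$ is continuous, $a$-periodic and has mean zero. This preserves the total mass and multiplies the integrand in (2.5) by
$$(1+\varepsilon\phi(s))(1+\varepsilon\phi(t))\exp\Big\{-\varepsilon\int_s^t\phi\Big\}.$$
By periodicity, the derivative of $B$ at $\varepsilon=0$ is
$$\frac12\int_0^a\phi\,\big([\gamma,R]+[L,\gamma]-[L,R]\big)\,dt=\int_0^a\phi\,[\gamma-\eta,\xi]\,dt .$$
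It must vanish for every $\phi$. By right-continuity there is a constant $u$ such that
$$[\gamma-\eta,\xi]=u\quad\text{everywhere}. \tag{2.7}$$

To see that $u>0$, put $y_t(s)=\gamma(t+s)-\gamma(t)$. Then
$$u=\tfrac12[R-\gamma,L-\gamma](t)=\frac{e^{-a}}{(1-e^{-a})^2}\iint_{0<s<s'<a}\sinh(s'-s)\,[y_t(s),y_t(s')]\,ds\,ds'.$$
The integrand is non-negative because the three points are in anticlockwise order. Its integral over $t,s,s'$ is positive because $\mu$ is not concentrated on a line.

Thus $\xi$ never vanishes, and we may write $\xi(t)=|\xi(t)|\,\tau(\theta(t))$ with $\theta$ continuous. By (2.6) and (2.7), $[\xi,\xi']=u$, that is,
$$\theta'=u/|\xi|^2. \tag{2.8}$$
So $\theta$ is an increasing $C^1$ diffeomorphism of $\mathbb R$, and $\theta(t+a)=\theta(t)+2\pi w$ for an integer $w\ge1$.

*Step 4: $\theta$ is the normal angle.* Let $K_\mu$ be the convex hull of the support of $\mu$. When its jumps are filled in by chords, $\gamma$ runs once per period anticlockwise around $\partial K_\mu$. Hence $d\gamma=\tau(\vartheta)\,|d\gamma|$ for a non-decreasing function $\vartheta$ with $\vartheta(t+a)=\vartheta(t)+2\pi$. Differentiating (2.7) with the help of (2.6) gives $[d\gamma,\xi]=0$. Therefore
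$$j=(\vartheta-\theta)/\pi$$
is an integer on a periodic set $E$ carrying $|d\gamma|$.

Let $I$ be an open interval over which $\theta$ increases from some $\theta_0$ to $\theta_0+\pi$. The function $v=\xi\cdot n(\theta_0)$ vanishes at the ends of $I$ but not inside, and $v-v''=n(\theta_0)\cdot d\gamma$. Consequently,
$$0<\int_I(v^2+v'^2)\,dt=\int_I(-1)^j\,\frac{v^2}{|\xi|}\,|d\gamma| .$$
So $I$ contains a point of $E$ where $j$ is even.

The periodic set $\theta(E)$ thus meets every open interval of length $\pi$, and hence every open interval of some slightly smaller fixed length. Any two points of $E$ can therefore be joined by a finite increasing chain in $E$ with $\theta$-increments less than $\pi$. The integer $j$ cannot decrease over such a step, since $\vartheta$ is non-decreasing. Thus $j$ is non-decreasing on $E$, while $j(t+a)=j(t)+2-2w$. It follows that $w=1$ and that $j$ is an even constant.

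We have shown that $d\gamma=\tau(\theta)\,|d\gamma|$. For fixed $t$, the measure $n(\theta(t))\cdot d\gamma$ is non-negative during the half-turn before $t$ and non-positive during the half-turn after it. Hence $\gamma(t)$ maximises $x\cdot n(\theta(t))$ over $K_\mu$.

*Step 5: $K_\mu=K$.* Suppose that $q$ jumps at $t$, and let $x=z(q_0)$ with $q(t-)\le q_0\le q(t)$. Redefine $q$ to be $q_0$ on $[t,t+\varepsilon)$, and correspondingly in the other periods. This gives another admissible measure. Since $B$ is a quadratic form with a bounded kernel on $[0,a)^2$, it changes by
$$\varepsilon\,[x-\gamma(t),\xi(t)]+o(\varepsilon).$$
Optimality gives $(x-\gamma(t))\cdot n(\theta(t))\le0$.

By Step 4, the chord from $\gamma(t-)$ to $\gamma(t)$ has outer normal $n(\theta(t))$. The skipped arc of $\partial K$ lies on the outer side of this chord, so it must coincide with the chord. Thus $K_\mu=K$, and $\gamma(t)=x_K(\theta(t))$ for almost all $t$.

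*Step 6: the equation.* Put $c=u^{-1/2}$ and define $H(\theta(t))=\sqrt u/|\xi(t)|$. By (2.8), $dt=H^{-2}d\theta$. This gives the stated form of $\mu$ and the mass condition in (2.3).

The closed curve $c\eta$ satisfies $d(c\eta)/d\theta=H^{-3}\tau(\theta)$. It therefore bounds a convex body $C$ with $h_C=c\eta\cdot n$ and $h_C''+h_C=H^{-3}$. Identity (2.7) now reads $ch-h_C=H$, which proves (2.3). The curve $\eta$ lies in $K$, since its points are averages of points of $K$, and its length is $\int_0^a|\xi|\,dt\le a\operatorname{diam}K$.

Finally, by (2.6) and (2.7),
$$B(\gamma)=\frac12\int_0^a[\eta,\eta']\,dt+\frac{ua}2=\frac{A(ch-H)+a/2}{c^2}.$$
Testing (2.3) against $H$ gives $A(H)+a/2=cA(h,H)$. Hence $B(\gamma)=|K|-A(h,H)/c$. □

*Proof of Theorem 2.1.* The measures of mass $a$ on $K$ form a weakly compact set. Conditioning on the number of points shows that $\mathbf E_\mu F$ is weakly continuous on it. So (1.1) has a solution, and Lemma 2.3 provides a solution of (2.3).

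By Lemma 2.2, the functions $H$ in any two solutions of (2.3) are proportional. The mass condition makes them equal, and the equation then determines $c$. The remaining assertions follow from the two lemmas. □

*Remark 2.1.* The curve $\zeta=c\eta$ satisfies $[\zeta',\zeta'']=1$ and $\zeta-\zeta''=c\gamma$. So the mass parameter $t$ is the affine arc length of $\partial C$, and $C$ arises from $cK$ by one backward Euler step of the affine curve shortening flow [12]. At finite intensity the optimal measure is thus still an affine arc length, namely that of $C$, carried to $K$ by parallel tangents. Its atoms are exactly the corners of $K$.

## 3 Monotonicity in the total mass

We now answer the question raised in the introduction.

**Theorem 3.1.** *For every planar convex body, the map $a\mapsto H_a\in\mathcal W$ is continuously differentiable, and $\partial_aH_a(\theta)<0$ for all $a>0$ and all $\theta$. In particular, $\mu_a\le\mu_b$ whenever $a\le b$.*

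**Corollary 3.2.** *Let points arrive at the times of a unit rate Poisson process on $(0,\infty)$. Place a point arriving at time $b$, independently of the others, at $x_K(\theta)$, where $\theta$ has probability density $\partial_b(H_b^{-2})$. Then, for every $a>0$, the points present at time $a$ form the Poisson process that solves (1.1).*

*Proof.* The stated density is positive by Theorem 3.1, and it integrates to one by (2.3). Since $H_b^{-2}\to0$ in $L^1$ as $b\downarrow0$, its integral over $0<b\le a$ equals $H_a^{-2}$ almost everywhere. Apply the marking and mapping theorems [4]. □

### 3.1 The linearised operator

Fix $a$, and let $H,c,C$ be as in Section 2. Identify $\mathbb T$ with $\mathbb R/a\mathbb Z$ through $dt=H^{-2}d\theta$. In this subsection primes denote derivatives in $t$. We write $\|v\|$ for the norm in $L^2(dt)$ and $\langle v\rangle=a^{-1}\int v\,dt$ for the mean.

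Let $\sigma$ be the image of the positive measure $cH\,dS$ in the variable $t$, and put
$$Pv=v''+\sigma v-v .$$
The identity $(Hv)_\theta(Hw)_\theta=H_\theta(Hvw)_\theta+H^2v_\theta w_\theta$ and (2.3) give
$$2A(Hv,Hw)=\int vw\,d\sigma-\int(vw+v'w')\,dt=(Pv,w). \tag{3.1}$$

For $x\in C$ let $k=h_{C-x}/H\ge0$. By choosing $x\in\partial C$ we can make $k$ vanish at any prescribed point. Since $C$ has radius of curvature $H^{-3}$, (3.1) shows that $Pk=1$ and $\int k\,dt=2|C|$. The affine perimeter of $C$ is $\int H^{-2}d\theta=a$, so the affine isoperimetric inequality [15] states that $a^3\le8\pi^2|C|$. Together with (2.2), this gives
$$Pk=1,\qquad\langle k\rangle\ge\frac{a^2}{4\pi^2},\qquad\frac1a(Pv,v)\le\frac{\langle v\rangle^2}{\langle k\rangle}\quad\text{for all }v\in\mathcal W. \tag{3.2}$$

**Lemma 3.3.** *There is exactly one $\chi\in\mathcal W$ such that $\langle\chi\rangle=1$ and $(P-3)\chi$ is a constant function. It is strictly positive.*

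*Proof.* We consider $P-\nu$ for all $\nu\ge3$. On functions of mean zero, (3.2) shows that
$$\mathcal E_\nu(v)=\nu\|v\|^2-(Pv,v)\ge\nu\|v\|^2.$$
For such functions $\sup v^2\le2\|v\|\|v'\|$. Hence also
$$\mathcal E_\nu(v)\ge\tfrac12\|v'\|^2+(\nu-N)\|v\|^2 \tag{3.3}$$
for a constant $N$ independent of $\nu$. Together these bounds make $\mathcal E_\nu$ coercive.

For $v$ of mean zero, $(P-\nu)(1+v)$ is constant exactly when $\mathcal E_\nu(v,w)=\int w\,d\sigma$ for all $w$ of mean zero. The Lax–Milgram theorem gives a unique solution $\chi_\nu=1+v_\nu$, which is continuous in $\nu$ as an element of $\mathcal W$. Taking $w=v_\nu$ and using (3.3), we see that $\|v_\nu'\|$ stays bounded and $\|v_\nu\|\to0$ as $\nu\to\infty$. So $\chi_\nu\to1$ uniformly.

Suppose that $\chi_3$ is not strictly positive. Then for some $\nu\ge3$ the function $\chi=\chi_\nu$ is non-negative and has a zero, which we take to be $t=0$. Write $(P-\nu)\chi=m$, and choose $k$ with $k(a/2)=0$. We shall obtain incompatible bounds for $\langle\chi k\rangle$.

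*Lower bound.* Test the equation against $\chi$, and use (3.2) and $\langle\chi^2\rangle\ge1$. This gives
$$m+\nu\le\frac1{\langle k\rangle}\le\frac{4\pi^2}{a^2}. \tag{3.4}$$
Testing against $k$ gives $1-\nu\langle\chi k\rangle=m\langle k\rangle$. By the first inequality in (3.4),
$$\langle\chi k\rangle\ge\langle k\rangle. \tag{3.5}$$

*Upper bound.* If a continuous function $v\ge0$ on $\mathbb R$ satisfies $v(0)=0$ and $v''\le\alpha v+m$, where $\alpha>0$, then
$$v(t)\le\frac m\alpha\big(\cosh(\sqrt\alpha\,t)-1\big). \tag{3.6}$$
Indeed, the function $v(t)-\int_0^t(t-s)(\alpha v(s)+m)\,ds$ is concave, vanishes at $0$, and is bounded below by $-O(t^2)$ near $0$. It is therefore non-positive. Iterating this integral inequality gives (3.6).

Since $\sigma\ge0$, we have $\chi''\le(\nu+1)\chi+m$ and $k''\le k+1$. As $\chi\not\equiv0$, (3.6) forces $m>0$. Put $\beta=\nu a^2/(4\pi^2)$. By (3.4),
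$$\beta<1,\qquad m\le(1-\beta)\,4\pi^2/a^2 .$$

For $|t|\le a/2$ let $d=a/2-|t|$. Apply (3.6) to $\chi$ at $0$ and to $k$ at $\pm a/2$, and use $\cosh y-1\le\frac12y^2e^{y^2/12}$. We obtain
$$\chi(t)k(t)\le\frac m4\,t^2d^2\exp\Big\{\frac{(\nu+1)t^2+d^2}{12}\Big\}.$$
The exponent is at most $(\nu+1)a^2/48\le\nu a^2/36=\pi^2\beta/9$, and $\langle t^2d^2\rangle=a^4/480$. Using (3.2) once more,
$$\frac{\langle\chi k\rangle}{\langle k\rangle}\le\frac{\pi^4}{120}\,(1-\beta)\,e^{\pi^2\beta/9}\le\frac{\pi^4}{120}\,e^{\pi^2/9-1}<0.9 .$$
This contradicts (3.5). □

### 3.2 Proof of Theorem 3.1

Consider the continuously differentiable map
$$(H,c)\mapsto\Big(H_{\theta\theta}+H+H^{-3}-cS,\ \int H^{-2}d\theta\Big)$$
from $\mathcal W_+\times\mathbb R$ to $\mathcal W^*\times\mathbb R$. Its derivative is a compact perturbation of the isomorphism $(f,e)\mapsto(f_{\theta\theta}-f,e)$. It is therefore invertible as soon as it is injective.

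At $(H_a,c_a)$ write a direction as $(H_a\phi,\,c_a\kappa)$, with $\phi\in\mathcal W$ and $\kappa\in\mathbb R$. The second component of the derivative is $-2\int\phi\,dt$. By (3.1), the first component vanishes exactly when
$$(P-3)\phi=\kappa\sigma. \tag{3.7}$$

Assume (3.7). Since $(P-3)1=\sigma-4$, we have $(P-3)(\phi-\kappa)=4\kappa$. The uniqueness in Lemma 3.3 gives $\phi-\kappa=b\chi$ for some real $b$. Equation (3.7) then becomes $4\phi-\phi_{tt}=b\chi\sigma$. Extending $\chi$ and $\sigma$ periodically, we get
$$\phi(t)=\frac b4\int_{\mathbb R}e^{-2|t-s|}\chi(s)\,\sigma(ds). \tag{3.8}$$
The integral is strictly positive for every $t$, by Lemma 3.3.

If the second component also vanishes, then $b=0$, and so $\phi=0$ and $\kappa=0$. Thus the derivative is invertible. The inverse function theorem and Theorem 2.1(i) show that $(H_a,c_a)$ is continuously differentiable in $a$.

The derivative in $a$ satisfies (3.7) with $-2\int\phi\,dt=1$. By (3.8), $b<0$, and hence $\partial_aH_a=H_a\phi<0$ everywhere. □

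## 4 From low to high intensity

In this section we follow the optimal value and the optimal measure over the whole range of masses.

### 4.1 The optimal value

The function $\Lambda$ defined by (1.2) is an affine invariant of $K$. For $g\in\mathcal W_+$ put
$$J(g)=\Big(\int g\,dS\Big)^2\int g^{-2}d\theta,\qquad\delta(g)=1-\frac{|K|A(g)}{A(h,g)^2}.$$
By (2.2), $\delta\ge0$. Since $|K|/D(a)=1+a^2/\Lambda(a)$, formula (2.4) can be written as
$$\frac1{\Lambda(a)}=\max_{g\in\mathcal W_+}\Big\{\frac{2|K|}{J(g)}-\frac{\delta(g)}{a^2}\Big\}. \tag{4.1}$$
The functional $J$ is the one in Lutwak's variational definition of affine surface area [6]. At finite intensity it is penalised by the deficit in Minkowski's inequality.

**Theorem 4.1.** *For every planar convex body, $\Lambda$ is non-increasing, and*
$$\lim_{a\downarrow0}\Lambda(a)=4|K||K^*|,\qquad\lim_{a\to\infty}\Lambda(a)=\frac{\Omega^3}{2|K|}.$$
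*It is constant if $K$ is an ellipse and strictly decreasing otherwise. In particular, for all $a>0$,*
$$\frac{a^2}{a^2+4|K||K^*|}\ \le\ \frac{M(a)}{(1-e^{-a})|K|}\ \le\ \frac{a^2}{a^2+\Omega^3/(2|K|)}, \tag{4.2}$$
*and $a^2\big(|K|-M(a)\big)\to\Omega^3/2$ as $a\to\infty$.*

*Proof.* Monotonicity follows from (4.1) and $\delta\ge0$.

*The limit at zero.* Taking $g=h_{K-s_K}$ in (4.1) gives the first inequality in
$$\frac1{4|K||K^*|}\le\frac1{\Lambda(a)}\le\frac{2|K|}{J(g_a)},\qquad g_a=H_a/c_a. \tag{4.3}$$
The second holds because $g_a$ is a maximiser. By Lemma 2.3, $h-g_a$ is the support function of a subset of $K$ with diameter at most $a\operatorname{diam}K$. For a point $x_a$ of this subset,
$$0<g_a\le h_{K-x_a}\le g_a+a\operatorname{diam}K. \tag{4.4}$$
Hence $\int g_a\,dS\to2|K|$ as $a\downarrow0$, while
$$\int g_a^{-2}d\theta\ge\int h_{K-x_a}^{-2}d\theta\ge2|K^*|. \tag{4.5}$$
So all terms in (4.3) have the same limit.

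*The limit at infinity.* By (4.1), $\Lambda(a)\to\inf J/(2|K|)$. It is known that $\inf J=\Omega^3$, and we recall the argument. Hölder's inequality gives $J\ge\Omega^3$. By approximation in $L^1(S+d\theta)$, the infimum does not change if we admit all Borel functions bounded away from $0$ and $\infty$. Take $g=\varepsilon$ on a Lebesgue null set carrying the singular part of $S$, and $g=\varepsilon+(r+\varepsilon)^{-1/3}$ elsewhere. Then
$$J(g)\le\big(\varepsilon S(\mathbb T)+\Omega\big)^2\int(r+\varepsilon)^{2/3}d\theta\to\Omega^3\qquad(\varepsilon\downarrow0).$$

*Strictness.* Suppose that $\Lambda(a)=\Lambda(b)$ with $a<b$. Then $H=H_a$ also maximises (4.1) at mass $b$, so $H_b=\sqrt{a/b}\,H$. Comparing the two equations (2.3) shows that $S$ is a multiple of $H^{-3}d\theta$. Thus $H''+H=\lambda H^{-3}$ for a constant $\lambda$, which is positive by integration.

The positive solutions of this equation are square roots of positive definite quadratic forms in $(\cos\theta,\sin\theta)$, see [9]. So $H$ is the support function of an ellipse. Since $S$ is proportional to $H''+H$, the body $K$ is an ellipse too. Conversely, for an ellipse both limits equal $4\pi^2$.

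The last assertions follow from (1.2). □

### 4.2 The optimal measure

Let $p_a=H_a^{-2}/a$ be the normalised optimal density of the normal angle.

**Theorem 4.2.**

**(i)** *For every planar convex body, $p_a\to h_{K-s_K}^{-2}/(2|K^*|)$ uniformly as $a\downarrow0$.*

**(ii)** *If $\Omega>0$, then $p_a\to p=r^{2/3}/\Omega$ in $L^1(\mathbb T)$ as $a\to\infty$. Hence $\mu_a/a$ converges in total variation to the normalised affine arc length, that is, to the image of $p\,d\theta$ under $x_K$.*

**(iii)** *If $S=r\,d\theta$ with $r$ continuous and positive, the convergence in (ii) is uniform.*

*Proof.* (i) By (4.3) and (4.4), both integrals in (4.5) tend to $2|K^*|$. The function $x\mapsto\int h_{K-x}^{-2}d\theta$ is continuous inside $K$, tends to infinity at $\partial K$, and has the unique minimiser $s_K$. Hence $x_a\to s_K$, and (4.4) gives $g_a\to h_{K-s_K}$ uniformly.

(ii) By (4.3) and Theorem 4.1, $J(H_a)\to\Omega^3$. Dropping the singular part of $S$ and applying Jensen's inequality, we find
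$$\Big(\frac{J(H_a)}{\Omega^3}\Big)^{1/2}\ge\int p^{3/2}p_a^{-1/2}d\theta\ge\exp\Big\{\frac12\int p\log\frac p{p_a}\,d\theta\Big\}.$$
So the relative entropy tends to zero, and Pinsker's inequality gives the claim.

(iii) The functions $g_a$ are uniformly Lipschitz, being differences of support functions of subsets of $K$. Moreover, $\int g_ar\,d\theta=2D(a)\to0$. Hence $g_a=H_a/c_a\to0$ uniformly. By (2.3), $H_a$ is of class $C^2$.

Fix $\varepsilon\in(0,1)$ and a smooth function $\rho>0$ with $|\rho^3r-1|\le\varepsilon$. At a point where $H_a/\rho$ attains its maximum $\lambda$, equation (2.3) gives
$$c_ar\le\lambda(\rho''+\rho)+(\lambda\rho)^{-3}.$$
At a point of minimum the reverse inequality holds, with $\lambda$ the minimum. In both cases $\lambda=o(c_a)$. It follows that
$$\sup_\theta\Big|\frac{\rho^3}{c_aH_a^3}-1\Big|\le\varepsilon+o(1).$$
As $\varepsilon$ is arbitrary, $c_aH_a^3r\to1$ uniformly, which proves (iii). □

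*Remark 4.1.* Part (iii) shows that, for such bodies, the normalised optimal densities are bounded and converge to a positive continuous limit. These are the properties assumed in Condition (MG) of [8, Section 4.5].

## 5 Applications and examples

We compute two families of examples and then turn to samples of three points.

### 5.1 Ellipses and regular polygons

**Example 5.1.** (*Ellipses.*) For a disc, the solution of (2.3) is the constant $H_a=\sqrt{2\pi/a}$, and $\Lambda\equiv4\pi^2$. The Blaschke–Santaló inequality [15] states that $|K||K^*|\le\pi^2$, with equality only for ellipses. Together with (4.2) it gives, for every $K$ and every $a>0$,
$$\frac{M(a)}{|K|}\ge(1-e^{-a})\,\frac{a^2}{a^2+4\pi^2},$$
with equality exactly for ellipses. This is a Poisson counterpart of the theorem of Sas [13] on largest inscribed polygons.

**Example 5.2.** (*Regular polygons.*) Let $K$ be a regular $N$-gon inscribed in the unit circle. By Theorem 2.1(ii) and symmetry, $\mu_a$ gives mass $a/N$ to each vertex. With $y=e^{-a/N}$, formula (2.5) becomes
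$$B(\gamma)=\frac N2(1-y)^2\sum_{j\ge1}y^{j-1}\sin\frac{2\pi j}N=\frac{|K|\,(1-y)^2}{1-2y\cos(2\pi/N)+y^2}.$$
Therefore
$$\Lambda(a)=\frac{a^2\sin^2(\pi/N)}{\sinh^2\big(a/(2N)\big)} .$$
This decreases from $4N^2\sin^2(\pi/N)=4|K||K^*|$ to zero, in agreement with Theorem 4.1.

### 5.2 The best random triangle

**Corollary 5.1.** *Let $K$ be a planar convex body. For a probability measure $\varrho$ on $K$, let $T(\varrho)$ be the expected area of the triangle spanned by three independent points with law $\varrho$. Then*
$$\max_\varrho T(\varrho)=\frac3{2|K^*|}.$$
*The maximum is attained by the image under $x_K$ of $h_{K-s_K}^{-2}\,d\theta/(2|K^*|)$.*

*Proof.* Conditioning on the number of points gives
$$\mathbf E_{a\varrho}F=\frac{a^3}6\,T(\varrho)+O(a^4)\qquad(a\downarrow0),$$
uniformly in $\varrho$. By (1.2) and Theorem 4.1, $M(a)\sim a^3/(4|K^*|)$. Hence $\sup T=3/(2|K^*|)$, and $T(\mu_a/a)$ tends to this value. Theorem 4.2(i) and the continuity of $T$ in total variation identify a maximiser. □

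*Remark 5.1.* In probabilistic terms, the inequality of Burago and Ivanov [3] says that, for centrally symmetric $K$, the triangle spanned by the centre and two independent, identically distributed points has maximal expected area $1/|K^*|$. Their extremal law is the one above. Corollary 5.1 is the three-point analogue and needs no symmetry.

*Remark 5.2.* The reduction to (2.3) uses both the planar area formula and the exponential kernel in (2.5). Our proofs do not decide whether optimal intensities increase with the mass for convex bodies in higher dimensions.
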